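\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\SL}{\mathrm{SL}}

\title{Constant-Stretch Spanners, Emulators and Hopsets\\ Stay Polynomially Above the Girth Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well sparse structures approximate distances in undirected graphs when the multiplicative stretch is a constant. Suppose that $n^{1+1/k}$ edges are allowed. Graphs of high girth force $\beta=\Omega(k)$, where $\beta$ is the additive error of a spanner or emulator, or the hopbound of a hopset. Matching this bound at constant stretch is a goal set by Ben-Levy and Parter (SODA 2020).

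We show that the goal is missed by a power of $k$. There are absolute constants $c,C>0$ such that, for every stretch $a\ge2$, every $k\ge a^C$ and every $n\ge k^{10k}$, some unweighted graph requires
\[
\beta\ \ge\ k^{1+c/(a^2\log^2a)}/a^{C}
\]
for all three structures. For $a\ge15$ and $k\le\log n$, we also give spanners of unweighted graphs, and hopsets of graphs with polynomially bounded weights, with $\tilde O(n^{1+1/k})$ edges and $\beta=O(k^{1+O(1/a)})$. The optimal exponent of $k$ is therefore $1+a^{-\Theta(1)}$.

The lower bound applies to arbitrary summaries, such as the content of the large machine in the heterogeneous Massively Parallel Computation model. With $\tilde O(n)$ words, a constant approximation can be guaranteed only for distances of at least $(\log n)^{1+\Omega(1)}$. The main technical ingredient is a recursion that slows the growth of balls while keeping a dense family of edge-disjoint paths free of short detours.
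\end{abstract}

\section{Introduction}

Fast shortest-path algorithms often begin by compressing the graph. In this work, we ask how far this compression can go when a constant-factor approximation is enough.

\paragraph{The Large Machine.}
In the \emph{heterogeneous} Massively Parallel Computation (MPC) model~\cite{FHO22}, one machine has $\tilde O(n)$ words of memory and the others have strongly sublinear memory. Distance algorithms in this model divide the work by scale. The large machine stores a sparse structure that answers for distant pairs, and the small machines explore neighbourhoods to answer for close pairs. Dory and Matar~\cite{DM24} do this for unweighted graphs with a near-additive emulator. Chang and Quek~\cite{CQ26} treat weighted graphs with skeleton graphs and nearest neighbourhoods. On the way they build a low-hopbound emulator from a hierarchy of skeleton graphs, losing a constant factor in stretch at every level.

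The exploration is the bottleneck, so it matters how close a pair can be and still be served by the sparse structure. The threshold $\log n$ is of particular interest. In the congested clique, neighbourhoods of polylogarithmic size can be explored to $O(\log n/\log\log n)$ hops in a single constant-round step~\cite{BCC24}.

\paragraph{Spanners, Emulators and Hopsets.}
An $(a,\beta)$-\emph{spanner} or \emph{emulator} replaces a distance $d$ by an estimate between $d$ and $ad+\beta$. An $(a,\beta)$-\emph{hopset} adds edges so that every distance is approximated within a factor $a$ by a path of at most $\beta$ edges. With $n^{1+1/k}$ edges, graphs of high girth force $a+\beta=\Omega(k)$ for spanners and emulators, and $a\beta=\Omega(k)$ for hopsets~\cite{NS22}.

\paragraph{Approaching the Girth Bound.}
For constant $a$, Ben-Levy and Parter~\cite{BP20} obtained $\beta=k^{1+O(1/\log a)}$. They identified $(O(1),O(k))$-spanners and hopsets as the ideal outcome. Neiman and Shabat~\cite{NS22} proved that a general family of Thorup--Zwick constructions cannot give such hopsets, and left their existence open. Chechik and Lifshitz~\cite{CL26} recently constructed $(O(\log k),O(k))$-spanners. This raises the following question.

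\begin{question}
Can constant stretch be achieved with $n^{1+1/k}$ edges and $\beta=O(k)$, or at least $\beta=k^{1+o(1)}$?
\end{question}

\subsection{Our Contributions}

We answer both parts in the negative, for every constant stretch and for all three structures.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $a\ge2$, let $k\ge a^C$ be an integer, and let $n\ge k^{10k}$. There is an unweighted $n$-vertex graph for which every $(a,\beta)$-spanner, emulator or hopset with at most $n^{1+1/k}$ edges has
\[
\beta\ \ge\ k^{1+c/(a^2\log^2a)}/a^{C}.
\]
\end{theorem}

The theorem is unconditional. Its range of $n$ allows $k$ up to order $\log n/\log\log n$, where the size bound is already $\tilde O(n)$. Our second result shows that the excess in the exponent does decay polynomially in $a$.

\begin{theorem}[Upper Bound]\label{thm:upper}
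Let $a\ge15$, let $1\le k\le\log n$ be an integer, and put $\beta_0=k^{1+24/(a-3)}$. Every unweighted $n$-vertex graph has an $(a,O(\beta_0))$-spanner with $\tilde O(n^{1+1/k})$ edges. Every $n$-vertex graph with polynomially bounded positive integer weights has an $(a,O(1+\beta_0/a))$-hopset with $\tilde O(n^{1+1/k})$ edges.
\end{theorem}

For hopsets, this improves the exponent $1+O(1/\log a)$ of~\cite{BP20,NS22} to $1+O(1/a)$. It also attains $a\beta=O(k)$ whenever $a=\Omega(\log k)$ and $a=O(k)$.

The two theorems locate the threshold for the large machine. A \emph{summary} of a graph is any string from which distance estimates are computed without further access to the graph.

\begin{corollary}[Near-Linear Summaries]\label{cor:machine}
For every constant $a\ge2$ there is $c_a>0$ with the following property. Suppose that every unweighted $n$-vertex graph has a summary of $\tilde O(n)$ words that $a$-approximates all distances of at least $\beta$. Then $\beta\ge(\log n)^{1+c_a}$ for all large $n$. For $a\ge16$, such summaries exist with $\beta=O((\log n)^{1+O(1/a)})$.
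\end{corollary}

We remark that these results concern space and hopbounds. They do not give a lower bound on the number of MPC rounds. We also leave a gap between roughly $1/a^2$ and $1/a$ in the exponent, and we do not optimise the constants.

\subsection{Related Work}

\paragraph{Stretch Close to One.}
Near-additive spanners and emulators go back to Elkin and Peleg~\cite{EP04} and Thorup and Zwick~\cite{TZ06}. Abboud, Bodwin and Pettie~\cite{ABP18} proved strong lower bounds for these structures and for hopsets when the stretch is close to $1$. Those bounds do not apply at a large constant stretch. Already at stretch $3+\varepsilon$, a value of $\beta$ polynomial in $k$ is possible~\cite{BP20,EGN22}.

\paragraph{Systems of Critical Paths.}
Packing many edge-disjoint paths that have no good replacement is a standard route to lower bounds~\cite{Hes03,CE06,AB17,ABP18}. We follow that route, including the counting argument of~\cite{AB17} for arbitrary summaries.

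\subsection{Organisation}
Section~\ref{sec:prelim} fixes notation and tools, and Section~\ref{sec:overview} gives an overview. Section~\ref{sec:lower} derives the lower bound from an amplification lemma, which is proved in Section~\ref{sec:amplify}. Section~\ref{sec:upper} proves the upper bound and Corollary~\ref{cor:machine}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Notations}
All graphs are undirected. We write $d_G(u,v)$ for distance, and $d_G^{(\beta)}(u,v)$ for the least weight of a path with at most $\beta$ edges. A value is an $a$-\emph{approximation} of $d$ if it lies in $[d,ad]$. The notation $\tilde O(\cdot)$ hides powers of $\log n$.

\subsection{Distance-Preserving Structures}

\begin{definition}[Spanners, Emulators and Hopsets]
Let $H$ be a set of weighted edges on the vertices of $G$. It is an \emph{$(a,\beta)$-emulator} if $d_G\le d_H\le a\cdot d_G+\beta$. An emulator that is a subgraph of $G$ is a \emph{spanner}. The set $H$ is an \emph{$(a,\beta)$-hopset} if $d_G\le d_{G\cup H}\le d^{(\beta)}_{G\cup H}\le a\cdot d_G$.
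\end{definition}

\begin{definition}[Isolated Paths]
A path $P$ of length $L$ in an unweighted graph is \emph{$\alpha$-isolated} if every walk between its endpoints that makes $j$ moves along edges of $P$ makes at least $\alpha(L-j)$ other moves.
\end{definition}

\subsection{Useful Tools}

The first tool follows from the Erd\H{o}s--Sachs theorem by taking a bipartite double cover.

\begin{lemma}[High Girth~\cite{ES63}]\label{lem:girth}
For $D,g\ge3$, there is a $D$-regular bipartite graph of girth at least $g$ with at most $D^g$ vertices on each side.
\end{lemma}

We also use graph covers. Given a set $\Omega$ and a permutation $\pi_e$ of $\Omega$ for every oriented edge $e=(\nu,\nu')$ of a graph, the \emph{cover} joins $(\nu,\omega)$ to $(\nu',\pi_e(\omega))$. Walks lift uniquely once their starting point is chosen.

As a special case, regard the edges as generators of a free group, so that every walk spells a \emph{word}. A homomorphism $\phi$ to a finite group gives the cover with $\pi_e(g)=g\phi(e)$. A closed walk with word $w$ has a closed lift exactly when $\phi(w)=1$. The next lemma is a form of a known argument for the girth of Cayley graphs~\cite{Mar82,GHS09}.

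\begin{lemma}[Separating Words]\label{lem:words}
Let $W$ be a nonempty set of nontrivial reduced words of length at most $L$ in $R$ free generators, and let $q>R+3L|W|$ be prime. Some homomorphism $\phi$ to $\SL_2(\F_q)$ has $\phi(w)\ne1$ for all $w\in W$.
\end{lemma}
\begin{proof}
For an indeterminate $z$, let $X=I+ze_{12}$ and $Y=I+ze_{21}$, and send generator $i$ to $X^iYX^{-i}$. A word of $W$ becomes an alternating product of $s$ powers of $X$ and $Y$, where $1\le s\le3L$ and all exponents are nonzero modulo $q$. Its coefficient of $z^s$ is a nonzero multiple of an alternating product of $e_{12}$ and $e_{21}$, so it is nonzero. Hence the word becomes $I$ for at most $3L$ values of $z\in\F_q$. Some value avoids this for all words.
\end{proof}

\section{Technical Overview}\label{sec:overview}

We want $n^{1+2/k}$ edge-disjoint $\alpha$-isolated paths that are as long as possible. Suppose that balls of radius $T$ have about $e^{\lambda T}$ vertices. A path of length $L$ can then be isolated in a graph with $\ln n\approx\alpha\lambda L$. In a high-girth graph of degree $D=n^{\Theta(1/k)}$ we have $\lambda=\ln D$, which gives $L\approx k/\alpha$.

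Our plan is to keep the degree and lower $\lambda$. One level of the recursion makes the paths $\mathrm{poly}(\alpha)$ times longer and multiplies $\lambda$ by $1-1/\mathrm{poly}(\alpha)$. For constant $\alpha$ there are $\Theta(\log k)$ levels, so the total gain is a power of $k$.

\subsection{Building Blocks}

\paragraph{Lamps.}
We glue copies of the previous graph into a long chain and divide the chain into stages. Every copy carries a position in a high-dimensional torus, and an array of bits for each stage, which we call lamps. A lamp switches when the position crosses a wall.

Each of our paths keeps one direction throughout a stage, and so switches about half of its lamps. A detour must reproduce these switches, which keeps the path isolated. A typical walk changes direction constantly. Its position diffuses and it switches few lamps, so typical walks reach few vertices.

\paragraph{Mirrors.}
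It remains to make walks that keep their direction rare. Consecutive copies are mirror images, so each of our paths leaves a pair of copies under the same label with which it entered. The direction is a function of this label. To keep its direction, any other walk must also return to its label. It then crosses a whole copy with almost no choice of destination.

\paragraph{Junctions.}
A walk could still gain choices quickly by crossing back and forth where two copies meet. Long connecting paths would prevent this, but their edges would be shared by many of our paths. That wastes a constant fraction of the length at every level, which we cannot afford over $\Theta(\log k)$ levels.

We instead join copies by junctions of length zero. Walks that stay near a junction are confined to a set of bounded size, and leaving that set takes time. A finite group makes the junction large enough that it creates no useful short cycles. In this way every unit edge belongs to at most one path, and the isolation parameter $\alpha$ is exactly the same at every level.

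\subsection{Comparison with Prior Work}
The recursion of~\cite{ABP18} also replaces vertices by copies of a smaller hard instance. It forces detours that are longer by a factor close to $1$. Here the detours must be longer by an arbitrary constant factor, so we control the growth of balls throughout.

Our upper bound uses the sampled centres of~\cite{TZ06}. As in~\cite{CL26}, the aim is to let the radius do little more than double from one level to the next. We achieve this by removing vertices with large balls from the top level downwards.

\section{The Lower Bound}\label{sec:lower}

Throughout this section and the next, $\alpha$ is a sufficiently large integer and $D\ge2^{10}$ is an integer. Graphs may have parallel edges and have nonnegative integer weights. Many edges serve only the analysis and are discarded at the end.

\subsection{Kits}

\paragraph{Blocks.}
A \emph{block} $B$ of length $\ell$ is a graph whose vertices lie in layers $0,\dots,\ell$. The weight of an edge is at least the difference between the layers of its endpoints. Any two vertices are joined by an edge of weight $\alpha^2\ell$, called a \emph{teleport}.

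Layers $0$ and $\ell$ are the \emph{ends}. Each is identified with a set $\Sigma\times\Xi$, and $\{p\}\times\Xi$ is the \emph{bundle} with \emph{label} $p$. We require $|V(B)|=2\ell|\Sigma||\Xi|$.

The block has $D|\Sigma||\Xi|$ \emph{tracks}. Each track pairs a vertex of one end with a vertex of the other, and the tracks at each end vertex are numbered $1,\dots,D$. A track is either \emph{broken} or comes with a path on $2\ell$ vertices between its two end vertices. This path alternates between $\ell$ \emph{steps}, which have weight $1$ and join consecutive layers, and edges of weight $0$. No step lies on two tracks.

\paragraph{Junctions.}
A \emph{junction} of width $M$, for a given bundle of $B$, is a graph on $2M$ copies of that bundle, $M$ on each side. For every $\xi\in\Xi$, the copies of $\xi$ on the two sides are perfectly matched by \emph{connectors} of weight $0$. Any two vertices are joined by a teleport of weight $\alpha^2\ell$. Other edges are allowed. However, an edge between copies of $\xi\ne\xi'$ must be at least as heavy as some edge of $B$ between $\xi$ and $\xi'$ in this bundle.

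\paragraph{Assemblies.}
Fix a block and a junction for each of its bundles, all of the same width. An \emph{assembly} consists of copies of $B$ arranged in columns, with every second column mirrored. A junction, in either orientation, may be placed on $M$ copies of its bundle in one column and $M$ facing copies in the next. Each bundle belongs to at most one junction. Layers are numbered consecutively across the columns.

Sending every vertex to its original in $B$ is called \emph{folding}. By the condition on junction edges, folding does not increase the weight of a walk.

A \emph{line} follows an unbroken track, crosses a connector, follows the track with the same number, and so on. Since columns are mirrored, it uses the same track of $B$ in every column.

\paragraph{Trajectories.}
The \emph{incidence graph} $\Gamma$ of an assembly has the blocks and junctions as nodes, and an edge for each bundle that lies in a junction. If $\Gamma$ is a tree, possibly infinite, we have a \emph{tree assembly}. Every cover of $\Gamma$ gives an assembly covering the original one, and the universal cover gives a tree assembly.

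A walk in an assembly traces a walk in $\Gamma$: an edge of a junction $J$ from block $X$ to block $Y$ contributes $X,J,Y$. Cancelling all backtracking gives its \emph{trajectory}. A closed walk is \emph{contractible} if its trajectory is a single node. It \emph{winds round a cycle} if its trajectory, reduced cyclically, is a cycle of $\Gamma$.

For a line $P$, the \emph{$P$-cost} of a walk counts each step of $P$ as $\alpha$ and every other edge by its weight. We also write $Z_\lambda(v)=\sum_u e^{-\lambda d(v,u)}$.

\begin{definition}[Kits]
A block of length $\ell$ with junctions of width $M$ is a \emph{kit of rate $\lambda$} if the following hold.
\begin{description}
\item[(K1) Size.] $\ln|V(B)|\le200\alpha\lambda\ell$ and $\ln(M|\Xi|)\le\lambda\ell/10$.
\item[(K2) Separation.] A walk in $B$ between different bundles has weight at least $\ell/\alpha^2$.
\item[(K3) Growth.] In every tree assembly, $Z_\lambda(v)\le Z:=e^{\lambda\ell/10}$ for all $v$.
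\item[(K4) Isolation.] In every tree assembly, a walk between vertices of a line $P$ in layers $i$ and $j$ has $P$-cost at least $\alpha|i-j|$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:traj}
The following hold in every assembly of a kit.
\begin{enumerate}
\item[(a)] $Z_\lambda(v)\le Z$. Moreover, $\sum_\tau e^{-\lambda w(\tau)}\le Z$, where $w(\tau)$ is the least weight of a walk from $v$ with trajectory $\tau$. In particular, walks of weight at most $T$ from $v$ have at most $Ze^{\lambda T}$ trajectories.
\item[(b)] The trajectory of a walk of weight $T$ has at most $\alpha^2T/\ell+2$ blocks, counted with multiplicity.
\item[(c)] If the trajectory of a walk repeats a node, then some subwalk joins two vertices of one block or junction and, when closed by their teleport, winds round a cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
Lift to the universal cover, whose blocks correspond to the trajectories from $v$. Part (a) is then (K3). Inside every interior block of its trajectory, the lifted walk passes between two different bundles, so (K2) gives (b). For (c), take a shortest segment of the trajectory with equal end nodes. It is a cycle. The lifted walk visits the two lifts of its end node in order, and we take the subwalk between these visits.
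\end{proof}

\begin{lemma}[Initial Kit]\label{lem:base}
There is a kit of length $1$ and rate $2\ln D$ with no broken tracks.
\end{lemma}
\begin{proof}
Take the graph of Lemma~\ref{lem:girth} with $g=\alpha+2$, and add teleports. Its edges are the tracks, bundles are single vertices, and $M=1$. Properties (K1) and (K2) are immediate.

After contracting connectors, each vertex has at most $2D$ steps and $5D^{\alpha+2}$ teleports. Summing over walks gives $Z_\lambda(v)\le4\le D^{1/5}$, which is (K3).

For (K4), the walk must connect the endpoints of every step of $P$ between layers $i$ and $j$ within that step's block. It uses the step itself, a teleport, or at least $\alpha$ other steps.
\end{proof}

Section~\ref{sec:amplify} proves the following lemma. Put
\[
\eta=\frac1{64000\,\alpha\ln\alpha},\qquad \eta'=\frac{\eta}{20000\,\alpha}.
\]

\begin{lemma}[Amplification]\label{lem:amplify}
Suppose that a kit has length $\ell$, rate $\lambda$ and a fraction $\varepsilon$ of broken tracks. Let $\ell'=8\alpha^{13}\ell$, and assume that $\lambda\ell\ge\ln D$ and $D\ge\ell'$. Then there is a kit of length $\ell'$ and rate $\lambda'=(1-\eta')\lambda$ in which the fraction of broken tracks is at most $\varepsilon+3\ell'/D$.
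\end{lemma}

\subsection{From Kits to Isolated Paths}

\begin{lemma}\label{lem:paths}
Let $\gamma=\eta'/\ln(8\alpha^{13})=\Theta(1/(\alpha^2\ln^2\alpha))$. For integers $k\ge\alpha^{15}$ and $n\ge k^{10k}$, some unweighted $n$-vertex graph contains at least $n^{1+2/k}$ edge-disjoint $\alpha$-isolated paths of a common length $L$, where $k^{1+\gamma}/\alpha^{15}\le L\le k^2$.
\end{lemma}
\begin{proof}
Let $D=\lceil n^{3/k}\rceil$, so that $k^{30}\le D\le n^{4/k}$. Let $J\ge0$ be largest such that $L=(8\alpha^{13})^J$ satisfies
\[
1600\,\alpha L(1-\eta')^J\le k.
\]
Since $(1-\eta')^J\ge L^{-1/2}$, we have $L\le k^2$. Maximality gives both $(8\alpha^{13})^{J+1}>k/(1600\alpha)$ and $L>k\,e^{\eta'(J+1)}/(12800\alpha^{14})$. Together these imply $L\ge k^{1+\gamma}/\alpha^{15}$.

Apply Lemma~\ref{lem:amplify} $J$ times to the initial kit. The product of rate and length increases each time, so the hypotheses continue to hold. The final block $B$ has length $L$, and at most a fraction $6L/D\le1/2$ of its tracks are broken. By (K1),
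\[
\ln|V(B)|\le400\,\alpha L(1-\eta')^J\ln D\le\ln n.
\]

Keep only the edges of unbroken tracks, and contract those of weight $0$. A single block is a tree assembly, so (K4) shows that the tracks become $\alpha$-isolated paths. In particular, no parallel edges remain. There are at least $D|V(B)|/(4L)$ paths, and they are edge-disjoint. Take $\lfloor n/|V(B)|\rfloor$ disjoint copies and pad with isolated vertices. This gives at least $nD/(8L)\ge n^{1+2/k}$ paths.
\end{proof}

\paragraph{The Final Proof.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\alpha$ be the least sufficiently large integer with $\alpha\ge2a$, and let $G$ be given by Lemma~\ref{lem:paths}. Let $H$ be an emulator or hopset with at most $n^{1+1/k}$ edges. For every edge of $H$ whose endpoints are within distance $\alpha L$ in $G$, fix a shortest path between them. These shortest paths have at most $\alpha L|H|<n^{1+2/k}$ edges in total. Hence they use no edge of some isolated path $P$.

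Suppose that $H$ is an emulator. A path in $H$ of weight at most $\alpha L$ between the endpoints of $P$ expands to a walk in $G$ that avoids the edges of $P$. Such a walk has length at least $\alpha L$. Thus $aL+\beta\ge\alpha L$, and $\beta\ge L$.

Suppose that $H$ is a hopset. A path with at most $\beta$ edges and weight at most $aL$ between the endpoints of $P$ expands to a walk with at most $\beta$ moves along $P$. Thus $aL\ge\alpha(L-\beta)$, and $\beta\ge L/2$.

Since $\alpha=\Theta(a)$ and $a\ge2$, the stated bound follows for suitable $c$ and $C$.
\end{proof}

\section{Amplifying a Kit}\label{sec:amplify}

In this section, we prove Lemma~\ref{lem:amplify}. Objects of the given kit are called \emph{old}, and those of the kit being built are \emph{new}. Unqualified blocks, junctions and trajectories are old. We use the parameters
\begin{gather*}
\rho=\alpha^8,\qquad m=\alpha^5,\qquad m_0=\alpha^3,\qquad \sigma=8\rho\ell,\qquad t=\alpha^2\ell,\\
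x=m_0\sigma,\qquad \Lambda=1000\alpha x,\qquad b=\lceil100\alpha\lambda\sigma\rceil,\qquad \mu=10b\ln\alpha.
\end{gather*}
Thus $\ell'=m\sigma$, $x=\ell'/\alpha^2$ and $b\le101\alpha\lambda\sigma$. Note that $\mu/(\eta\lambda x)\to0$ as $\alpha\to\infty$, and that $\alpha^{13}\le\ell'\le e^{\lambda\ell}$.

\subsection{Construction}

\begin{description}
\item[Step 1: A Chain of Large Girth.]
Take $8\rho m$ columns of $M$ blocks each. Between consecutive columns, place one junction for each label. Consider the closed walks of weight at most $10\alpha\sigma$ that are not contractible. By Lemma~\ref{lem:traj} and (K1), their trajectories spell at most $e^{10.5\alpha\lambda\sigma}$ words, each of length at most $\alpha^{12}$.

Apply Lemma~\ref{lem:words} with a prime between $e^{11\alpha\lambda\sigma}$ and twice that value. The resulting cover is the \emph{chain}, and its incidence graph is $\Gamma_0$. It has at most $e^{b/2}$ blocks per column. In the chain and in each of its covers,
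\begin{equation}\label{eq:girth}
\text{every closed walk of weight at most }10\alpha\sigma\text{ is contractible.}
\end{equation}

\item[Step 2: Lamps and Directions.]
Group the columns into consecutive \emph{pairs}, and the pairs into $m$ \emph{stages} of $4\rho$ pairs each. A junction is \emph{inner} if it lies within a pair, \emph{outer} if it lies between two pairs of one stage, and a \emph{border} if it lies between stages. An outer junction is \emph{active} if it follows pair number $i$ of its stage, where $\rho<i\le2\rho$.

Let $\F$ be the field with $2^b$ elements. Fix a bijection between $\F$ and $\{\pm1\}^b$. Since $|\Sigma|\le2^b$, we may regard the labels as elements of $\F$. A \emph{state} is a tuple $(A,y,\kappa_0,\kappa_1)$, where
\[
A=(A_1,\dots,A_m)\in(\{0,1\}^b)^m,\qquad y\in\{0,\dots,2\rho-1\}^b,\qquad \kappa_0,\kappa_1\in\F.
\]
The bits of $A$ are the \emph{lamps}. In stage $i$, the \emph{position} is $y+2\rho A_i\in\mathbb Z_{4\rho}^b$. The \emph{direction} of label $p$ is $u=\kappa_0+p\kappa_1$, viewed in $\{\pm1\}^b$.

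For every edge of $\Gamma_0$, oriented from its junction to its block, independently choose a permutation of the states.
\begin{itemize}
\item At an inner junction, take the identity.
\item At a border, take a uniformly random permutation that preserves $A$.
\item At an outer junction with label $p$, take a uniformly random permutation that preserves $A$, $y$ and the direction $u$ of $p$. If the junction is active and the block is on its right, then also add $u$ to the position.
\end{itemize}
Let $B^\circ$ be the resulting cover of the chain. For any value of $A$, at most $e^\mu$ of its vertices have these lamps.

\item[Step 3: New Bundles.]
At each end of $B^\circ$, call the $m_0$ closest stages \emph{near}. All other stages are \emph{far}. The new label of an end vertex consists of all its lamps except those of the $m_0$ stages closest to it. The remaining data form $\Xi'=S\times\Xi$, where $S$ indexes the old bundles in one new bundle. We have
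\begin{equation}\label{eq:size}
|\Xi'|\le2^{bm_0}e^\mu\le e^{bm_0}\le e^{\lambda\Lambda/9},\qquad
|V(B^\circ)|\le e^{bm}\le e^{101\alpha\lambda\ell'}.
\end{equation}

\item[Step 4: New Junctions.]
Fix a new bundle. Take $2M$ copies of $B^\circ$, half of them mirrored. For each $s\in S$, join the $2M$ copies of $s$ in this bundle by an old junction. Call this assembly $N$. Contracting each copy of $B^\circ$ to a node turns its incidence graph into a complete bipartite graph $K$, between the copies and $S$. A walk in $N$ spells a word in the edges of $K$, and this word depends only on its trajectory.

Let $W$ consist of the nontrivial words of the form $w$ or $ww'$. Here $w$ is spelled by a walk of weight at most $2\Lambda$ that starts in one of the $2M$ joined new bundles, and $w'$ is spelled by a two-edge path between copies in $K$. By Lemma~\ref{lem:traj} and~\eqref{eq:size},
\[
|W|\le2M|\Xi'|\cdot Ze^{2\lambda\Lambda}\cdot(1+4M^2|S|)\le e^{2.3\lambda\Lambda},
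\]
and these words have length at most $\alpha^{15}$.

Apply Lemma~\ref{lem:words} with a prime $q$ between $e^{2.5\lambda\Lambda}$ and twice that value, using the same $q$ for all new bundles. Form the corresponding cover of $K$, and hence of $N$. The old junctions over $S$ in this cover, together with new teleports, form the new junction. Its width is $M'=M|\SL_2(\F_q)|\le e^{8\lambda\Lambda}$.

\item[Step 5: The New Block.]
Call a vertex $v$ in a far stage \emph{bad} if $Z_{(1-2\eta)\lambda}(v)>e^{2\mu}$ in $B^\circ$. Remove all edges at bad vertices. Then add the new teleports, of weight $\alpha^2\ell'$. This gives the new block $B'$.

The new tracks follow old tracks and connectors through $B^\circ$. A new track is broken if its old track is broken, if it contains a bad vertex, or if it has a \emph{bypass}, as defined in Section~\ref{sec:isolation}.
\end{description}

No edge of a near stage is removed, so the new junctions satisfy the condition on junction edges. Property (K1) follows from~\eqref{eq:size} and $9\lambda\Lambda\le\lambda'\ell'/10$. The lamps $A_i$ change only in stage $i$. Hence a walk between different new bundles has weight at least $x$, which is (K2).

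\subsection{Growth}

Fix a vertex $v$ of $B^\circ$. For a trajectory $\tau$ in $\Gamma_0$, let $w(\tau)$ be the least weight of a walk in the chain that starts at the image of $v$ and has trajectory $\tau$. A \emph{repeat} of $\tau$ is a segment within one pair of columns that runs between outer junctions with equal labels on opposite sides of the pair. Let $r(\tau)$ be the number of repeats. We first show that repeats are expensive.

\begin{lemma}\label{lem:repeats}
$\sum_\tau e^{-\lambda w(\tau)+\lambda\ell r(\tau)/2}\le2Z$.
\end{lemma}
\begin{proof}
Put $z=e^{\lambda\ell/2}$. Since $z^r\le(1+z)^r$, it suffices to sum $z^je^{-\lambda w(\tau)}$ over trajectories with $j$ marked repeats, and then over $j\ge0$.

Lift an optimal walk to the universal cover. Let $X$ be the last block of a marked repeat. The walk first enters $X$ at its inner end, and later first reaches the exit bundle at its outer end. The subwalk between these times has weight at least $\ell$. These subwalks are disjoint for different repeats.

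The exit bundle is determined by $X$, because the path from the root to $X$ contains the label that must be repeated. So this subwalk has at most $|\Xi|$ possible endpoints. We sum over the endpoints of the other $j+1$ subwalks using (K3). The total is at most
\[
\sum_{j\ge0}Z\bigl(zZ|\Xi|e^{-\lambda\ell}\bigr)^j\le Z\sum_{j\ge0}e^{-0.3j\lambda\ell}\le2Z.\qedhere
\]
\end{proof}

Lift $\tau$ to $B^\circ$, starting at the block of $v$. Let $f(\tau)$ be the number of lamps in which the first and last blocks differ. Put $\theta=1/(2000\alpha)$.

\begin{lemma}\label{lem:diffuse}
If $w(\tau)\le\alpha^2\ell'$, then
\[
\E\bigl[e^{\theta f(\tau)}\cdot\mathbf 1\{\text{the lift repeats no node}\}\bigr]\le2\exp\bigl(b+\eta\lambda w(\tau)+\lambda\ell r(\tau)/2\bigr).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:traj}(b), $\tau$ has at most $\alpha^{18}$ edges. A lift without repeated nodes never uses the same entry of a permutation twice. Every random entry has at least $2^b$ allowed values, of which at most $\alpha^{18}$ have been used. At the cost of a factor $2$, we may therefore assume that every random edge chooses a fresh uniform state among those allowed.

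Cut $\tau$ at the borders into \emph{visits}. The first visit changes at most $b$ lamps. Every later visit begins with uniform $y,\kappa_0,\kappa_1$, independently of the past.

Consider a later visit with $g$ blocks and $r$ repeats. Split its sequence of outer junctions into maximal \emph{runs} with equal labels. The direction is constant along a run. When the label changes from $p$ to $p'$, the direction changes by $(p'-p)\kappa_1$ in $\F$, where $\kappa_1$ is fresh and uniform. Thus the directions $u_1,u_2,\dots$ of the runs are uniform, and independent of each other and of the initial $y$.

The position changes by $\sum_i n_iu_i$, where $n_i$ is the signed number of crossings of active junctions in run $i$. A run with $r_i$ repeats meets outer junctions in at most $r_i+1$ layers, so $|n_i|\le r_i+1$. If some $n_i$ is nonzero, the visit reaches an active junction, so $g\ge\rho$ and $\sqrt g\le g/\sqrt\rho$. There are at most $g$ runs. Hence the expected absolute change in one coordinate is at most
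\[
\Bigl(\sum_i n_i^2\Bigr)^{1/2}\le r+g/\sqrt\rho .
\]

Since $y$ is uniform, each lamp of the stage changes with probability at most $(r+g/\sqrt\rho)/(2\rho)$. The $b$ coordinates are independent. Using $e^\theta-1\le2\theta$ and $\theta b/\rho\le\lambda\ell/2$, the visit contributes a conditional factor of at most
\[
\exp\bigl(\tfrac{\lambda\ell}2(r+g/\alpha^4)\bigr).
\]
Multiply over the visits. The values $g$ sum to at most $\alpha^2w(\tau)/\ell+2$. The claim follows from $1/(2\alpha^2)\le\eta$ and $\theta b+\lambda\ell/\alpha^4\le b$.
\end{proof}

\begin{lemma}\label{lem:bad}
Every vertex is bad with probability at most $e^{-b}$.
\end{lemma}
\begin{proof}
The trajectory of a shortest walk in $B^\circ$ repeats no node. Otherwise, Lemma~\ref{lem:traj}(c) and~\eqref{eq:girth} give a subwalk of weight more than $t$ that a teleport could replace.

Fix an integer $T\le\alpha^2\ell'$ and put $f_0=\lambda T/(8\ln\alpha)$, so that $\theta f_0=4\eta\lambda T$. We count the vertices within distance $T$ of $v$.
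\begin{description}
\item[Case 1: At least $f_0$ lamps differ from those of $v$.]
By Markov's inequality and Lemmas~\ref{lem:diffuse} and~\ref{lem:repeats}, the expected number of blocks containing such vertices is at most
\[
\sum_{\tau:\,w(\tau)\le T}2e^{b-3\eta\lambda T+\lambda\ell r(\tau)/2}\le4Ze^{b+(1-3\eta)\lambda T}.
\]
\item[Case 2: Fewer than $f_0$ lamps differ.]
At most $Q=b(2T/\sigma+3)$ lamps belong to stages within reach. For $z=\alpha^{-2}$, the number of possible values of $A$ is at most
\[
z^{-f_0}(1+z)^Q\le e^{\lambda T/2+b}.
\]
Each value accounts for at most $e^\mu$ vertices.
\end{description}
The expected size of the ball is therefore at most $e^{\mu+2b+(1-3\eta)\lambda T}$. By~\eqref{eq:size}, vertices beyond distance $\alpha^2\ell'$ contribute at most $1$ to $Z_{(1-2\eta)\lambda}(v)$. Hence
\[
\E\,Z_{(1-2\eta)\lambda}(v)\le1+e^{\mu+2b}\bigl(1+1/(\eta\lambda)\bigr)\le e^{2\mu-b},
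\]
where we used $1/\lambda\le\ell\le e^{\lambda\ell}$. Markov's inequality completes the proof.
\end{proof}

For a new tree assembly $U$, let $U^\circ$ be obtained by restoring the removed edges and dropping the new teleports. It is an assembly of the old kit.

\begin{lemma}\label{lem:growth}
The new kit satisfies (K3).
\end{lemma}
\begin{proof}
First ignore the new teleports. Cut a shortest walk in $U$ into alternating phases. A \emph{near phase} starts in a near stage and stops upon reaching a far stage. A \emph{far phase} starts in a far stage and stops upon reaching an end of its new block. The last phase may stop early.

A near phase cannot change its new label. It therefore stays in the blocks attached to one new junction. From a given start it has at most $2M'e^{bm_0}\le e^{9\lambda\Lambda}$ possible endpoints. Apply H\"older's inequality and Lemma~\ref{lem:traj}(a) in $U^\circ$. The sum of $e^{-\lambda'\cdot\mathrm{distance}}$ over these endpoints is at most
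\[
Z_{\rm near}:=Z^{1-\eta'}e^{9\eta'\lambda\Lambda}\le Ze^{0.45\eta\lambda x}.
\]

A far phase stays inside one new block. Bad vertices are isolated, so the corresponding sum is at most $e^{2\mu}$. A far phase that does not stop early has weight at least $x$. Since $\lambda'-(1-2\eta)\lambda\ge\eta\lambda$, its sum is at most $Z_{\rm far}:=e^{2\mu-\eta\lambda x}$.

For large $\alpha$ we have $Z_{\rm near}Z_{\rm far}\le1/2$. Summing over the number of phases gives
\[
Z_{\lambda'}(v)\le2(1+e^{2\mu})^2(1+Z_{\rm near})\le e^{\eta\lambda x}\le e^{\lambda'\ell'/20}.
\]
Finally, each vertex has at most $e^{201\alpha\lambda'\ell'}$ new teleports, each of weight $\alpha^2\ell'$. Cutting walks at these edges gives another geometric series, which at most doubles the bound.
\end{proof}

\subsection{Isolation}\label{sec:isolation}

For the analysis only, join any two vertices of the same new bundle by a \emph{shortcut} of weight $\Lambda$.

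\begin{definition}[Bypasses]
Let $P$ be a line through $B^\circ$. Let $Y$ and $Y'$ be blocks of $P$ with $j\ge1$ stages strictly between their stages. A \emph{bypass} is a walk from $Y$ to $Y'$ in $B^\circ$, possibly using shortcuts, with two properties. Its weight is less than $4\alpha j\sigma$. When it is cut at its shortcuts, the trajectory of no piece contains a block of $P$ in those $j$ stages.
\end{definition}

\begin{lemma}\label{lem:bypass}
A line with a given left endpoint and track number has a bypass with probability at most $1/D$.
\end{lemma}
\begin{proof}
By reversing the walk, assume that $Y$ is to the left of $Y'$. Fix their columns and the starting vertex within $Y$.

Describe a candidate by the trajectories in $\Gamma_0$ of its pieces and the targets in $\Xi'$ of its shortcuts. Its weight is at least the sum of the least weights of these trajectories, plus $\Lambda$ per shortcut. Since $Z|\Xi'|e^{-\lambda\Lambda}\le1/2$, Lemma~\ref{lem:traj}(a) leaves at most $2Ze^{4\alpha j\lambda\sigma}$ descriptions. They do not depend on the random permutations.

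Fix a description. Reveal the entries used by $P$ up to $Y$, and then those used by the candidate. This determines the lamps at the end of the candidate. It therefore prescribes which lamps $P$ must switch in each of the $j$ stages.

Now continue to reveal $P$. For the candidate to be a bypass, the entry that takes $P$ from a border into each of these stages must still be unrevealed. At most $\alpha^{18}$ entries have been revealed. So, conditionally, every state with the current lamps has at most twice its uniform probability.

Within a stage, $P$ has the same label at all outer junctions. It therefore keeps one direction $u$ and moves by $\rho u$. For each $u$, every set of switches is produced by exactly a $2^{-b}$ fraction of the values of $y$. Thus the candidate succeeds with probability at most $2^{(1-b)j}\le e^{-60\alpha j\lambda\sigma}$.

A union bound over columns, starting vertices and descriptions gives at most
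\[
(8\rho m)^2\,|V(B)|\cdot2Ze^{-56\alpha\lambda\sigma}\le1/D.\qedhere
\]
\end{proof}

Fix a new tree assembly $U$ and a new line $P$ in it. We will use folding in $U^\circ$: everything beyond a new bundle can be folded into the copy of $B^\circ$ containing that bundle. This does not increase weights. On incidence graphs it only collapses edges and identifies nodes, so a trajectory consisting of a single node remains one.

A \emph{trip} is a walk whose endpoints lie in new blocks of $P$, and which has no interior vertex or edge in these blocks. Since $U$ is a tree assembly, there are two kinds. A \emph{returning} trip starts and ends in the same new bundle. A \emph{crossing} trip joins the two new bundles through which $P$ passes at one new junction.

\begin{lemma}\label{lem:trips}
The following hold in $U^\circ$.
\begin{enumerate}
\item[(a)] No closed walk of weight less than $3t$ winds round a cycle.
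\item[(b)] A returning trip of weight at most $2\Lambda$ starts and ends in the same old bundle. A crossing trip of weight at most $2\Lambda$ joins the two old bundles through which $P$ passes.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), if the cycle lies in one copy of $B^\circ$, fold the walk into that copy and apply~\eqref{eq:girth}. Otherwise, the walk uses a new junction. Since $3t<x$, it uses only one. The cycle spells a nonempty cyclically reduced word in the edges of $K$. Start the walk at this junction. Its word is then in $W$, so its lift cannot be closed, a contradiction.

For (b), fold the trip into the copies of $B^\circ$ attached to its new junction. If it is a crossing trip, append the two-edge path in the cover of $K$ that reverses the crossing of $P$. In either case we obtain a closed walk in that cover. Its word is trivial, since otherwise it would belong to $W$. It is therefore also closed in the universal cover of $K$, which is a tree.

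A returning trip does not revisit its starting copy before it ends. In this tree, it must leave and return through the same edge, which means through the same old bundle. A crossing trip joins two copies whose connecting path in the tree is the one used by $P$. It visits neither copy in between, so it leaves and arrives through the edges of that path.
\end{proof}

\begin{lemma}\label{lem:isolation}
The new kit satisfies (K4).
\end{lemma}
\begin{proof}
Let $Q$ be a walk in $U$ between two vertices of $P$. Without increasing its $P$-cost, we turn it into a walk in $U^\circ$ whose trajectory runs along that of $P$.
\begin{description}
\item[Step 1: Simplify the Trips.]
Replace a returning trip of weight more than $2\Lambda$ by a shortcut. Replace a crossing trip of weight more than $2\Lambda$ by the connector of $P$ and at most two shortcuts. This removes all trips that use new teleports.

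By Lemma~\ref{lem:trips}(b), the endpoints of each remaining trip lie in one old junction. If its weight is at least $t$, replace it by the teleport of that junction, or delete it if its endpoints coincide. Otherwise, it already has the same trajectory as that teleport. Indeed, if the trajectories differed, Lemma~\ref{lem:traj}(c) applied to the trip followed by the teleport would contradict Lemma~\ref{lem:trips}(a).

Now every returning trip has a single node as its trajectory. Every crossing trip joins consecutive old blocks of $P$ with the same trajectory as $P$.

\item[Step 2: Simplify the Excursions.]
Cut $Q$ at every vertex that lies in an old block of $P$. Keep each piece that uses only edges of $U^\circ$ and whose trajectory runs along that of $P$. This includes all crossing trips.

Any other piece $E$ therefore lies in one new block of $P$, apart from returning trips. Folding these trips changes no trajectory. Let $E$ join the old blocks $Y$ and $Y'$, with $j\ge0$ stages strictly between their stages. We claim that its weight is at least $\alpha(j+3)\sigma$.
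\begin{itemize}
\item If $E$ uses a new teleport, its weight is at least $\alpha^2m\sigma$.
\item Otherwise, if $j\ge1$, its weight is at least $4\alpha j\sigma$, because $P$ has no bypass.
\item If $j=0$ and $E$ uses a shortcut, its weight is at least $\Lambda\ge3\alpha\sigma$.
\item In the remaining case, close the folded walk by a segment of $P$ and at most two old teleports. This adds weight at most $2\sigma+2t\le3\sigma$. The result is not contractible, so~\eqref{eq:girth} shows that $E$ has weight at least $3\alpha\sigma$.
\end{itemize}
Replace $E$ by a teleport to $P$ within $Y$, a segment of $P$, and a teleport within $Y'$. The $P$-cost of the replacement is at most $2t+\alpha(j+2)\sigma\le\alpha(j+3)\sigma$.

\item[Step 3: Apply the Old Kit.]
The resulting walk lifts to the universal cover of $U^\circ$ with both endpoints on one lift of $P$. This lift is part of an old line, and lifting does not increase the cost. The claim follows from (K4) for the old kit.\qedhere
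\end{description}
\end{proof}

\paragraph{The Final Proof.}
\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
We have verified (K1)--(K4) for every outcome of the random permutations. It remains to count broken tracks.

Each new track uses a single old track throughout, and all old tracks are used equally often. These account for a fraction $\varepsilon$.

The lifts of a line in the chain pass bijectively through the lifts of each of its $2\ell'$ vertices. By Lemma~\ref{lem:bad}, the expected fraction that contain a bad vertex is at most $2\ell'e^{-b}\le2\ell'/D$. By Lemma~\ref{lem:bypass}, the expected fraction with a bypass is at most $1/D$. Some outcome therefore breaks at most a fraction $\varepsilon+3\ell'/D$.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

Both parts of Theorem~\ref{thm:upper} follow from one lemma.

\begin{lemma}\label{lem:jump}
Let $G$ be a weighted graph, let $1\le k\le\log n$ be an integer, and let $0<\delta\le1$ and $s_0>0$. There is a set $H$ of $\tilde O(n^{1+1/k})$ edges, weighted by distances in $G$, with the following property. Every vertex $u$ has values $r(u)$ and $s(u)$ with
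\[
r(u)\le2s_0k^{1+2\delta},\qquad s(u)=\max(s_0,\delta r(u)),
\]
such that $d_H^{(3)}(u,v)\le4r(u)+3d_G(u,v)$ whenever $d_G(u,v)\le s(u)$.
\end{lemma}
\begin{proof}
Let $I=\lceil\log_2(k+1)\rceil$ and $F_i=n^{(2^i-1)/k}$, so that $F_0=1$ and $F_I\ge n$. Put $r_0=0$, $s_i=\max(s_0,\delta r_i)$ and $r_{i+1}=2r_i+2s_i$. For $i<I$ we have
\[
r_i\le2s_0(2+2\delta)^i\le2s_0k^{1+2\delta}.
\]

Start with $V_I=V$. For $i=I-1,\dots,0$, let $W_i$ consist of the vertices of $V_{i+1}$ that have at least $F_i$ vertices of $V_{i+1}$ within distance $r_i$. Set $V_i=V_{i+1}\setminus W_i$. The sets $W_i$ partition $V$. Moreover, every vertex of $V_{i+1}$ has at most $F_{i+1}$ vertices of $V_{i+1}$ within distance $r_{i+1}$.

Sample $C_i\subseteq V_{i+1}$ with probability $\min(1,3\ln n/F_i)$ per vertex. Add to $H$ an edge from every $v\in V$ to a closest vertex $p_i(v)$ of $C_i$, if one is reachable. Also join all pairs of $C_i$ within distance $r_{i+1}$. The expected number of edges for level $i$ is at most
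\[
n+nF_{i+1}(3\ln n/F_i)^2=\tilde O(n^{1+1/k}).
\]
With probability at least $1-n^{-2}$, every $u\in W_i$ has $d_G(u,p_i(u))\le r_i$, for all $i$. Fix an outcome with this property and the stated size.

For $u\in W_i$, set $r(u)=r_i$. If $d=d_G(u,v)\le s_i$, then $d_G(v,p_i(v))\le r_i+d$. Hence $d_G(p_i(u),p_i(v))\le2r_i+2d\le r_{i+1}$. The walk $u,p_i(u),p_i(v),v$ lies in $H$ and has weight at most $4r_i+3d$.
\end{proof}

\paragraph{The Final Proofs.}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\delta=12/(a-3)$, so that $\beta_0=k^{1+2\delta}$.

For the spanner, take $s_0=1$. From the current vertex $u$ of a shortest path, advance $\lfloor s(u)\rfloor\ge s(u)/2$ edges using Lemma~\ref{lem:jump}, or go to the endpoint if it is closer. Every full advance has stretch at most $8/\delta+3\le a$. The last advance adds an error of at most $8\beta_0$. All edges of $H$ used here have weight $O(k^3)$. Replacing them by shortest paths gives a subgraph with $\tilde O(n^{1+1/k})$ edges.

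For the hopset, treat each of the $O(\log n)$ distance ranges $(\Delta/2,\Delta]$ separately, with $s_0=\Delta/(2\delta\beta_0)$. Then $r(u)\le\Delta/\delta$. From the current vertex $u$ of a shortest path, use Lemma~\ref{lem:jump} to reach the last vertex within distance $s(u)$. If this is not the endpoint, take one further edge of the path.

Every such advance uses at most four edges, covers distance more than $s(u)$, and has stretch at most $4/\delta+3$. The final jump adds an error of at most $4\Delta/\delta$. The total stretch is at most $12/\delta+3=a$. The number of edges is at most $4\Delta/s_0+3=O(1+\beta_0/a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:machine}]
Suppose that the summaries have at most $n\log^hn$ bits, where $h\ge10$ is a constant. Apply Lemma~\ref{lem:paths} with a constant $\alpha\ge2a$ and $k=\lfloor\log n/(h\log\log n)\rfloor$. For large $n$, it gives at least $n\log^{2h}n$ paths of length $L\ge(\log n)^{1+\gamma/2}$.

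Each subset of these paths defines a graph by keeping only their edges. Two different subsets must receive the same summary. Take a path that belongs to exactly one of them. Its endpoints have distance $L$ in one graph and at least $\alpha L>aL$ in the other. One estimate cannot serve both, so $\beta>L$.

For the upper bound, store the spanner of Theorem~\ref{thm:upper} with stretch $a-1$ and $k=\lfloor\log n\rfloor$.
\end{proof}

\end{document}
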